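# A Short Convergence Proof for Push-Sum Economic Dispatch over Time-Varying Directed Networks with Bounded Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—The economic dispatch problem (EDP) asks for the cheapest way to share a given demand among generators of limited capacity. Yang *et al.* showed that a gradient push-sum algorithm solves a feasible EDP when the costs are strictly convex and continuously differentiable, the directed network is uniformly jointly strongly connected, and each message is delivered once after a bounded delay. This paper gives a short, self-contained proof of their theorem. One contraction inequality shows that the local prices approach a network average. A comparison of signs then shows that this average either tends to a given optimal price or is eventually monotone. No Lyapunov function or summability estimate for the disagreement is needed, and the step-sizes need only be nonnegative, vanishing and non-summable. The argument uses the fact that the price is a scalar, and it gives no convergence rate.**

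***Index Terms*—Communication delays, convergence analysis, directed networks, economic dispatch, monotonicity, push-sum.**

## I. Introduction

Economic dispatch is a basic task in operating a power system: generator outputs must be chosen within their limits so that demand is met at least cost. At the optimum, all generators respond to one price, the incremental cost. A distributed algorithm has to find this price through local messages, over links that may be one-way, intermittent and slow.

The authors of [1] solve this problem by applying the subgradient-push method [2], which is built on push-sum averaging [3], to the dual of the EDP. Their main result [1, Theorem 2] gives convergence under time-varying directed topologies and bounded delays. Its proof stores delayed messages at virtual agents, a device also used in [4], [5]. It then takes a bound on matrix products from [4] and appeals to the convergence theory of [2]. Written out in full, this route has five parts:

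- geometric estimates comparing products of stochastic matrices with rank-one matrices;
- a lower bound on the push-sum weights;
- convolution estimates showing that the disagreement, weighted by the step-sizes, is summable;
- a perturbed descent inequality for the squared distance to an optimizer;
- a convergence lemma for sequences that satisfy such an inequality.

Several other works streamline or extend parts of this analysis. The survey [6] gives a concise treatment of push-sum. The authors of [7] construct quadratic Lyapunov functions from an absolute probability sequence, starting from the product estimate of [2]. In [8], delays and asynchrony are treated for smooth, strongly convex objectives by means of coefficients of ergodicity. The work closest to ours in its step-size conditions is [9], which removes square summability for balanced or fixed networks with a bounded optimal set. That proof quotes a consensus result and then studies squared distances and sublevel sets. An extension to push-sum is mentioned there without proof.

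These analyses are designed for vector variables. The dual variable of the EDP is a single number, and each generator's output is monotone in it. This paper uses that order structure to make the following contributions.

1) We prove [1, Theorem 2], and with it the delay-free [1, Theorem 1], using only elementary calculus and matrix algebra. The first two parts above reduce to a reachability count and one contraction inequality. The last three are replaced by a few lines about signs.

2) The same proof needs neither square summability nor monotonicity of the step-sizes. It gives convergence to a single price even when the set of optimal prices is an interval, bounded or not.

3) We clarify the delay model. Two forms of the delayed iteration appear in [1], and they are not equivalent. We use the one analyzed in the proof there, in which each message is delivered once. An example shows that the theorem is false for the other form if it is read literally.

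Section II fixes the notation, and Section III derives the facts needed about the EDP. Section IV states and proves the theorem. Section V works out two examples concerning its statement, and Section VI concludes.

## II. Preliminaries and Notations

The agents form the set $\mathcal V=\{1,\dots,N\}$. At step $t=0,1,\dots$ they communicate over a digraph $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ without self-loops, where $(j,i)\in\mathcal E(t)$ means that $j$ sends to $i$. We write $\mathcal N_j^{\rm out}(t)=\{i:(j,i)\in\mathcal E(t)\}$ and $d_j(t)=|\mathcal N_j^{\rm out}(t)|\le N-1$. In a strongly connected digraph, some edge leaves every nonempty proper subset of the nodes.

*Notations:* Vectors and matrices are in boldface, $\mathbf 1$ is the all-ones vector, and $\|\mathbf z\|=\sum_k|z_k|$. If a nonnegative matrix $\mathbf M$ has all column sums equal to $c$, the triangle inequality gives

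$$\|\mathbf M\mathbf z\|\le c\,\|\mathbf z\|. \tag{1}$$

When $c=1$, the matrix is called *column stochastic*. The symbol $o(1)$ denotes a scalar or vector that tends to zero with time.

## III. Problem Formulation and Lagrangian Dual

### A. Formulation of EDP

Generator $i$ has cost $C_i$ and output range $X_i=[x_i^{\min},x_i^{\max}]\subset\mathbb R_+$. For a demand $D$ with $\sum_i x_i^{\min}\le D\le\sum_i x_i^{\max}$, the EDP is

$$\min\ \sum_{i=1}^N C_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N x_i=D,\quad x_i\in X_i\ \ (i\in\mathcal V). \tag{2}$$

Agent $i$ knows a local demand $D_i$, where $\sum_iD_i=D$.

*Assumption 1:* All costs $C_i:\mathbb R_+\to\mathbb R_+$ are strictly convex and have continuous derivatives.

### B. Dual Problem and Mismatch Functions

For a price $\lambda\in\mathbb R$, let $\hat x_i(\lambda)$ be the unique minimizer of $C_i(x)-\lambda x$ over $X_i$. It equals $x_i^{\min}$ for $\lambda\le C_i'(x_i^{\min})$, equals $x_i^{\max}$ for $\lambda\ge C_i'(x_i^{\max})$, and equals $(C_i')^{-1}(\lambda)$ in between. The dual problem is to maximize

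$$q(\lambda)=\sum_{i=1}^N\big[C_i(\hat x_i(\lambda))-\lambda\hat x_i(\lambda)\big]+\lambda D$$

over $\mathbb R$. Its solutions are called *optimal prices*. Define the local and total mismatches

$$g_i(\lambda)=\hat x_i(\lambda)-D_i,\qquad G(\lambda)=\sum_{i=1}^N g_i(\lambda).$$

We need three facts.

- **(F1)** Each $g_i$ is bounded, continuous and nondecreasing.
- **(F2)** $G$ has a zero.
- **(F3)** The optimal prices are exactly the zeros of $G$. For any such zero $\lambda^*$, the outputs $x_i^*=\hat x_i(\lambda^*)$ form the unique solution of (2).

Fact (F1) holds because $C_i'$ is continuous and strictly increasing. Fact (F2) follows from the intermediate value theorem, since $G$ takes the values $\sum_ix_i^{\min}-D\le0$ and $\sum_ix_i^{\max}-D\ge0$. For (F3), every feasible $\mathbf x$ and every $\lambda$ satisfy

$$\sum_i C_i(x_i)=\sum_i\big[C_i(x_i)-\lambda x_i\big]+\lambda D\ \ge\ q(\lambda),$$

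with equality exactly when $x_i=\hat x_i(\lambda)$ for all $i$. If $G(\lambda^*)=0$, then $\mathbf x^*$ is feasible and the pair $(\mathbf x^*,\lambda^*)$ gives equality. Hence $\mathbf x^*$ is the unique minimizer and $\lambda^*$ maximizes $q$. Any other maximizer also gives equality with $\mathbf x^*$, so it too is a zero of $G$.

## IV. Main Results

Section IV-A recalls the algorithm of [1], and Section IV-B proves its convergence.

### A. Gradient Push-Sum Algorithm with Delays

Agent $j$ starts from an arbitrary $v_j(0)\in\mathbb R$ and from $y_j(0)=1$. At step $s$ it divides the pair $(v_j(s),y_j(s))$ into $d_j(s)+1$ equal shares, keeps one, and sends one to each out-neighbor. The share for agent $i$ arrives at step $s+\tau_{ji}(s)$, where $\tau_{ji}(s)$ is a nonnegative integer and $\tau_{jj}(s)=0$. The shares that $i$ collects at step $t$ are thus indexed by

$$\mathcal M_i(t)=\big\{(j,s):\ s\ge0,\ \ i\in\mathcal N_j^{\rm out}(s)\cup\{j\},\ \ s+\tau_{ji}(s)=t\big\}.$$

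The update is

$$w_i(t+1)=\sum_{(j,s)\in\mathcal M_i(t)}\frac{v_j(s)}{d_j(s)+1},\qquad y_i(t+1)=\sum_{(j,s)\in\mathcal M_i(t)}\frac{y_j(s)}{d_j(s)+1}, \tag{3a}$$

$$\lambda_i(t+1)=\frac{w_i(t+1)}{y_i(t+1)},\qquad x_i(t+1)=\hat x_i\big(\lambda_i(t+1)\big), \tag{3b}$$

$$v_i(t+1)=w_i(t+1)-\gamma(t+1)\big(x_i(t+1)-D_i\big). \tag{3c}$$

Each agent keeps a share, so $y_i(t)>0$ for all $t$ and the ratio is defined. The step-sizes are required to satisfy

$$\gamma(t)\ge0,\qquad \gamma(t)\to0,\qquad \sum_{t=1}^\infty\gamma(t)=\infty. \tag{4}$$

*Remark 1:* Iteration (3) is the system [1, (16)] on which the proof in [1] is carried out. We read $\mathbf x(t)$ in [1, (16e)] as $\mathbf x(t+1)$, in agreement with [1, (10e), (15e)]. The other form, [1, (15)], is discussed in Section V-B. The step-sizes in [1] are nonincreasing and square summable with sum $+\infty$, so they satisfy (4).

### B. Convergence under Time-Varying Topologies and Delays

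*Assumption 2:* There is an integer $T\ge1$ such that, for every $t\ge0$, the union of $\mathcal G(t),\dots,\mathcal G(t+T-1)$ is strongly connected.

*Assumption 3:* There is an integer $\bar\tau\ge0$ that no delay $\tau_{ji}(t)$ exceeds.

**Theorem 1:** Let Assumptions 1–3 and the step-size conditions (4) hold. For every run of (3) there is an optimal price $\lambda^*$ such that

$$\lambda_i(t)\to\lambda^*\quad\text{and}\quad x_i(t)\to x_i^*\qquad\text{for all } i\in\mathcal V,$$

where $\mathbf x^*$ is the unique solution of (2).

*Proof:* To keep track of shares in transit, introduce *slots* $(i,r)$ with $i\in\mathcal V$ and $0\le r\le\bar\tau$. Slot $(i,0)$ is agent $i$ itself. For $r\ge1$, slot $(i,r)$ holds at time $t$ the sum of the shares sent before step $t$ that will enter $(w_i(t+r),y_i(t+r))$. These extra slots initially hold zero.

Let $\mathbf v(t)$ and $\mathbf y(t)$ list the contents of all slots. Let $\mathbf u(t)$ have the entry $u_i(t)=g_i(\lambda_i(t))$ at agent $i$ and zero at the other slots. By (F1), $\mathbf u(t)$ is bounded. Iteration (3) gives

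$$\mathbf v(t+1)=\mathbf A(t)\mathbf v(t)-\gamma(t+1)\mathbf u(t+1),\qquad \mathbf y(t+1)=\mathbf A(t)\mathbf y(t), \tag{5}$$

where the nonzero entries of $\mathbf A(t)$ are as follows:

- column $(j,0)$ has $1/(d_j(t)+1)$ in row $(i,\tau_{ji}(t))$, for each $i\in\mathcal N_j^{\rm out}(t)\cup\{j\}$;
- column $(i,r)$ with $r\ge1$ has $1$ in row $(i,r-1)$.

Thus $\mathbf A(t)$ is column stochastic, and its nonzero entries are at least $1/N$. In particular, $\mathbf y(t)$ is nonnegative with $\mathbf 1^{\mathsf T}\mathbf y(t)=N$, and the average $\mu(t)=\mathbf 1^{\mathsf T}\mathbf v(t)/N$ satisfies

$$\mu(t)=\mu(t-1)-\frac{\gamma(t)}{N}\sum_{i=1}^N g_i(\lambda_i(t)),\qquad t\ge1. \tag{6}$$

*Step 1: Every slot reaches every agent.* Put $\mathbf P(t,s)=\mathbf A(t-1)\cdots\mathbf A(s)$, with $\mathbf P(s,s)=\mathbf I$, and let $L=N(T+\bar\tau)$ and $\delta=N^{-L}$. We claim that

$$[\mathbf P(s+L,s)]_{ik}\ge\delta\qquad\text{for every agent } i,\text{ every slot } k,\text{ and every } s\ge0. \tag{7}$$

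Fix $k$ and $s$, and let $R(t)$ be the set of agents $i$ with $[\mathbf P(t,s)]_{ik}>0$. This set never shrinks, because agents keep a share. It is nonempty at $t=s+\bar\tau$, because the content of any slot reaches an agent within $\bar\tau$ steps.

If $\emptyset\ne R(t)\ne\mathcal V$, Assumption 2 provides an edge leaving $R(t)$ at one of the steps $t,\dots,t+T-1$. The share sent on that edge has reached its recipient by time $t+T+\bar\tau$, so $R(t+T+\bar\tau)$ is strictly larger than $R(t)$. Hence $R(s+L)=\mathcal V$. A positive entry of $\mathbf P(s+L,s)$ is at least $N^{-L}$, which proves (7).

*Step 2: The local prices approach $\mu(t)$.* The vector $\mathbf e(t)=\mathbf v(t)-\mu(t)\mathbf y(t)$ has entries summing to zero. By (5),

$$\mathbf e(t+1)-\mathbf A(t)\mathbf e(t)=-\gamma(t+1)\mathbf u(t+1)-\big(\mu(t+1)-\mu(t)\big)\mathbf y(t+1).$$

The right-hand side is $o(1)$ by (6), since $\gamma(t)\to0$ while $\mathbf u$ and $\mathbf y$ are bounded. Applying this $L$ times and using (1) gives

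$$\mathbf e(t+L)=\mathbf P(t+L,t)\,\mathbf e(t)+o(1).$$

Subtract $\delta$ from every entry in the row of $\mathbf P(t+L,t)$ that belongs to agent 1. The product with $\mathbf e(t)$ does not change, because $\mathbf 1^{\mathsf T}\mathbf e(t)=0$. By (7), the new matrix is nonnegative, and its column sums are $1-\delta$. So (1) yields

$$\|\mathbf e(t+L)\|\le(1-\delta)\|\mathbf e(t)\|+o(1). \tag{8}$$

For any $\varepsilon>0$, the last term is eventually at most $\delta\varepsilon$, and from then on $\|\mathbf e(t+L)\|-\varepsilon\le(1-\delta)(\|\mathbf e(t)\|-\varepsilon)$. Iterating gives $\limsup_t\|\mathbf e(t)\|\le\varepsilon$. Thus $\mathbf e(t)\to\mathbf 0$.

For $t\ge L$, applying (7) to $\mathbf y(t)=\mathbf P(t,t-L)\mathbf y(t-L)$ gives $y_i(t)\ge\delta N$ for every agent $i$. Therefore

$$\lambda_i(t)-\mu(t)=\frac{e_i(t)+\gamma(t)u_i(t)}{y_i(t)}\ \to\ 0. \tag{9}$$

*Step 3: $\mu(t)$ converges.* By (F2), fix $\lambda^\circ$ with $G(\lambda^\circ)=0$. If $\mu(t)\to\lambda^\circ$, this step is complete. Otherwise, for some $\varepsilon>0$, either $\mu(t)>\lambda^\circ+\varepsilon$ infinitely often or $\mu(t)<\lambda^\circ-\varepsilon$ infinitely often.

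Consider the first case. By (9), choose $t_0$ such that $|\lambda_i(t)-\mu(t)|<\varepsilon$ for all $i$ and all $t>t_0$. If $t>t_0$ and $\mu(t)>\lambda^\circ+\varepsilon$, then every $\lambda_i(t)$ exceeds $\lambda^\circ$, so $\sum_ig_i(\lambda_i(t))\ge G(\lambda^\circ)=0$ by (F1). Hence (6) gives, for $t>t_0$,

$$\mu(t)>\lambda^\circ+\varepsilon\quad\Longrightarrow\quad\mu(t-1)\ge\mu(t)>\lambda^\circ+\varepsilon. \tag{10}$$

The premise holds at arbitrarily late times, and (10) carries it backward from each of them to $t_0$. So from $t_0$ on, $\mu(t)$ is nonincreasing and stays above $\lambda^\circ+\varepsilon$. It therefore has a finite limit. The second case is the same with the inequalities reversed.

*Step 4: The limit is optimal.* Let $\lambda^*=\lim_t\mu(t)$. By (9), $\lambda_i(t)\to\lambda^*$ for all $i$, so $\sum_ig_i(\lambda_i(t))\to G(\lambda^*)$ by continuity. If $G(\lambda^*)\ne0$, then (6) and $\sum_t\gamma(t)=\infty$ would force $|\mu(t)|\to\infty$. Hence $G(\lambda^*)=0$. By (F3), $\lambda^*$ is an optimal price, and $x_i(t)=\hat x_i(\lambda_i(t))\to\hat x_i(\lambda^*)=x_i^*$. ■

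*Remark 2:* By Remark 1, Theorem 1 contains [1, Theorem 2]. Taking $\bar\tau=0$ gives [1, Theorem 1].

*Remark 3:* The individual tools are classical. The slots are the virtual agents of [1], [4], [5]. Step 1 is the usual reachability count for consensus, presented without delays in [6]. Subtracting a common lower bound from a row is the Markov–Doeblin contraction argument [10]. The average $\mu$ and conclusion (9) appear in [2] without delays and in [8] with delays, where (9) is derived from product and convolution estimates. Proving convergence of a scalar recursion from the sign of its drift, and identifying the limit afterward, goes back at least to Blum's work on stochastic approximation [11]. The simplification here comes from applying the contraction directly to $\mathbf v-\mu\mathbf y$ and from the backward implication (10).

*Remark 4:* In the squared-distance argument of [2], every step contributes errors of order $\gamma(t)^2$ and $\gamma(t)|\lambda_i(t)-\mu(t)|$, and these must be shown to be summable. Implication (10) has no error term. Once all local prices lie on one side of $\lambda^\circ$, the direction in which $\mu$ can move is known exactly. This is why the qualitative limit (9) is enough.

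## V. Case Studies

Two examples, both solved by hand, explain the form of Theorem 1. The proof does not depend on them. In both, $N=2$ and $C_1(x)=C_2(x)=x^2/2$.

### A. Nonunique Optimal Price

Let $X_1=[0,1]$, $X_2=[2,3]$, $D_1=1$ and $D_2=2$. The optimal prices form the interval $[1,2]$, on which $g_1$ and $g_2$ both vanish. If $v_1(0)=v_2(0)=c\in[1,2]$, induction in (3) gives $v_i(t)=c\,y_i(t)$ and $\lambda_i(t)=c$ for all $t\ge1$. Every optimal price is therefore the limit of some run. So $\lambda^*$, here as in [1], must be allowed to depend on the run, although $\mathbf x^*$ does not.

### B. Stale Readings in Place of Delivered Shares

In [1, (15)], agent $i$ adds $v_j(t-\tau_{ji}(t))/(d_j(t)+1)$ to its own share for each current in-neighbor $j$, and does the same for $y$. Read literally, this rule need not deliver the shares that were sent, so (6) can fail. We show that convergence to the optimal price can fail as well.

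Let $X_1=X_2=[0,2]$, $D_1=0$, $D_2=2$ and $\gamma(t)=1/t$. The only optimal price is $1$. Let both links be present at even steps and neither at odd steps. Take $\tau_{21}\equiv0$, $\tau_{12}(0)=0$, and $\tau_{12}(t)=1$ for $t\ge1$. Assumptions 1–3 and the step-size conditions of [1] hold.

The literal rule gives $y_i\equiv1$ and, for $k\ge1$,

$$w_i(2k)=v_i(2k-1),$$

$$w_1(2k+1)=\frac{v_1(2k)+v_2(2k)}2,\qquad w_2(2k+1)=\frac{v_1(2k-1)+v_2(2k)}2.$$

Since $v_i(t)=w_i(t)-u_i(t)/t$, the sum $S_k=v_1(2k+1)+v_2(2k+1)$ satisfies

$$S_k-S_{k-1}=-\frac{\tfrac12u_1(2k)+u_2(2k)}{2k}-\frac{u_1(2k+1)+u_2(2k+1)}{2k+1}.$$

Suppose that both local prices tended to $1$. Then $u_1\to1$, $u_2\to-1$ and $S_k\to2$. But the last display would give $S_k-S_{k-1}=(1+o(1))/(4k)$, so $S_k\to\infty$, a contradiction. The theorem of [1] must therefore be understood for the delivery model (3), which is the one used in its proof.

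## VI. Conclusions

This paper has given an elementary proof that gradient push-sum solves a feasible EDP with strictly convex, continuously differentiable costs over uniformly jointly strongly connected digraphs, when each message is delivered once after a bounded delay. The proof consists of a reachability count, one contraction inequality and a comparison of signs. It covers all nonnegative, vanishing, non-summable step-sizes. Because the sign comparison uses the order of the real line, it does not recover the vector-valued theorem of [2] or the rates in [2], [7]. Whether an equally short argument exists for dispatch with several coupling constraints is left open.

## References

[1] T. Yang, J. Lu, D. Wu, J. Wu, G. Shi, Z. Meng, and K. H. Johansson, "A distributed algorithm for economic dispatch over time-varying directed networks with delays," *IEEE Trans. Ind. Electron.*, vol. 64, no. 6, pp. 5095–5106, 2017.

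[2] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 3, pp. 601–615, 2015.

[3] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. 44th IEEE Symp. Found. Comput. Sci.*, 2003, pp. 482–491.

[4] A. Nedić and A. Ozdaglar, "Convergence rate for consensus with delays," *J. Global Optim.*, vol. 47, no. 3, pp. 437–456, 2010.

[5] C. N. Hadjicostis and T. Charalambous, "Average consensus in the presence of delays in directed graph topologies," *IEEE Trans. Autom. Control*, vol. 59, no. 3, pp. 763–768, 2014.

[6] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," arXiv:1709.08765, 2017.

[7] Y. Lin and J. Liu, "An analysis tool for push-sum based distributed optimization," arXiv:2304.09443, 2023.

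[8] M. Assran and M. Rabbat, "Asynchronous gradient-push," arXiv:1803.08950, 2018.

[9] P. Wang and W. Ren, "Distributed subgradient-based multi-agent optimization with more general step sizes," arXiv:1602.00048, 2016.

[10] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. New York: Springer, 1981.

[11] J. R. Blum, "Approximation methods which converge with probability one," *Ann. Math. Statist.*, vol. 25, no. 2, pp. 382–386, 1954.
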